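\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cut}{\mathrm{c}}
\newcommand{\E}{\mathbb{E}}

\title{A counting proof of efficient curing for epidemics on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Drakopoulos, Ozdaglar, and Tsitsiklis on their CURE policy for SIS epidemics. Consider a connected graph with $n\geq 2$ nodes, maximum degree $\Delta$, and CutWidth $W$. If the curing budget satisfies $r\geq 4W$ and $nq<1$, where $q=1/(2^{\lceil r/(8\Delta)\rceil}-1)$, then the expected time to extinction from any initial state is at most $10n/(r(1-nq))$. This implies the original bound under the original hypotheses. The proof counts how often the distance from a target set crosses each level. It uses no coupling, martingale, or regeneration argument.
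\end{abstract}

\section{Introduction}

When an infection spreads over a network and treatment is scarce, the order in which nodes are treated matters, because a cured node can be reinfected by its neighbors. A basic question is how much curing capacity suffices to end the epidemic quickly, if that capacity can be moved from node to node.

More precisely, consider an SIS epidemic on a connected graph with $n$ nodes, maximum degree $\Delta$, and CutWidth $W$, in which a controller distributes a total curing rate $r$. Drakopoulos, Ozdaglar, and Tsitsiklis introduced the CURE policy for this problem. Their main result \cite[Theorem 1]{DOT} is that if
\[
r\geq 4W\quad\text{and}\quad np<1,\qquad\text{where } p=\frac{3}{2^{r/(8\Delta)}-1},
\]
then, from any initial state, the time to extinction $\tau$ under this policy satisfies
\begin{equation}\label{eq:original}
\E[\tau]\leq \frac{1}{1-np}\cdot\frac{13n}{r}.
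\end{equation}
The contribution of this paper is a simpler proof, for the same policy.

The policy tries to cure nodes in a planned order and starts afresh if it strays too far from the plan. The analysis in \cite{DOT} examines one excursion from the plan at a time. It bounds the probability of straying too far by a dominating random walk and the gambler's ruin formula, and the duration by a supermartingale and optional stopping. These estimates are then assembled, using a separate bound on the time between excursions, a union bound, and regeneration at the restarts.

We replace all of these steps by one count over the whole trajectory. The distance from the plan cannot cross a level downward more often than upward, and every restart leaves one upward crossing unmatched. In expectation, this gives
\[
a_d\ \geq\ r\,t_d+f\ \geq\ 2a_{d+1}+f,
\]
where $a_d$ counts the upward crossings into level $d$, $t_d$ is the time spent there, and $f$ counts the restarts. This single chain of inequalities bounds both the time and the number of restarts. The only probabilistic input is that an expected number of transitions equals a rate times an expected duration.

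Balancing upward and downward crossings is a classical device in queueing theory; see, e.g., \cite{Brill,Kelly}. The cut estimates (Lemmas \ref{lem:impedance} and \ref{lem:cut}) and the way we bound the waiting time come from \cite{DOT}, and are proved again here. Our constants are slightly better than those in \eqref{eq:original}, but we claim no novelty for them. They come from merging two phases of the policy, as is done by Yi et al.\ \cite{Yi} and, to our recollection, in the journal version of \cite{DOT}.

Among related works, \cite{Borgs} studies static allocations of the budget, and \cite{DOT17} gives lower bounds for bounded degree graphs of large CutWidth. Closer to our subject, Yi et al.\ \cite{Yi} adapt the analysis of \cite{DOT} to a polynomial-time variant of CURE, at the cost of logarithmic factors. Scaman, Kalogeratos, and Vayatis \cite{SKV} study a different policy, based on a fixed priority order, for which a budget of $(1+o(1))W$ suffices when $\Delta\log n=o(W)$. Their proof relies on a stochastic monotonicity property of that policy.

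Section \ref{sec:model} specifies the model, and Section \ref{sec:graph} collects the facts about cuts that we need. Section \ref{sec:cure} describes the policy and proves the theorem. Section \ref{sec:cor} derives its consequences, and Section \ref{sec:concl} concludes.

\section{The Model}\label{sec:model}

Let $G=(V,E)$ be a connected undirected graph with $n\geq2$ nodes and maximum degree $\Delta$. The set $I_t\subseteq V$ of infected nodes is a right-continuous jump process with a given initial value $I_0$. A healthy node becomes infected at a rate equal to its number of infected neighbors; as in \cite{DOT}, the infection rate per edge is normalized to one. An infected node $v$ is cured at rate $\rho_v(t)\geq0$. A \emph{curing policy} selects these rates on the basis of the history, subject to
\[
\sum_{v\in V}\rho_v(t)\leq r,
\]
where $r>0$ is the \emph{budget}. The \emph{time to extinction} is $\tau=\inf\{t\geq0: I_t=\emptyset\}$.

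\section{Graph theoretic preliminaries}\label{sec:graph}

We keep the terminology of \cite{DOT}, where a subset of $V$ is called a \emph{bag}.

\subsection{CutWidth}

\begin{definition}
The \textbf{cut} $\cut(A)$ of a bag $A$ is the number of edges that leave $A$, that is, have exactly one endpoint in $A$.
\end{definition}

Thus infections occur at total rate $\cut(I_t)$. An edge that leaves $A\cup B$ or $A\cap B$ must leave $A$ or $B$, so
\begin{equation}\label{eq:sub}
\max\{\cut(A\cup B),\ \cut(A\cap B)\}\leq \cut(A)+\cut(B).
\end{equation}

\begin{definition}
A \textbf{crusade} from $A$ is a sequence of bags $A=\omega_0\supset\omega_1\supset\cdots\supset\omega_{|A|}=\emptyset$ in which each step removes one node. Its \textbf{width} is $\max_i\cut(\omega_i)$. The \textbf{impedance} $\delta(A)$ is the least width of a crusade from $A$, and a crusade attaining it is \textbf{optimal}. The \textbf{CutWidth} is $W=\delta(V)$.
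\end{definition}

\subsection{Impedance and CutWidth}

A good order for the whole graph is also a good order for any bag with a small cut. The short proof is in the Appendix.

\begin{lemma}\label{lem:impedance}
Every bag $A$ satisfies $\delta(A)\leq W+\cut(A)$.
\end{lemma}

\section{The CURE policy}\label{sec:cure}

Let
\[
K=\Big\lceil \frac{r}{8\Delta}\Big\rceil,\qquad q=\frac{1}{2^K-1}.
\]
Throughout this section we assume that $r\geq4W$ and $nq<1$. The second assumption implies $K\geq2$.

\subsection{Description of the policy}

The policy makes a succession of \emph{attempts}, each consisting of a waiting period and at most $n$ stages.

\medskip\noindent
\textbf{Waiting period.} No curing is applied as long as $\cut(I_t)>r/8$. This period may have length zero. Let $B$ be the infected bag when it ends, so that $\cut(B)\leq r/8$. The policy then selects an optimal crusade $(\omega_0,\ldots,\omega_{|B|})$ from $B$.

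\medskip\noindent
\textbf{Stages.} Stage $i$, for $i=1,\ldots,|B|$, starts at the bag $\omega_{i-1}$ and has target $\omega_i$. During the stage, the whole budget goes to an arbitrary node of $D_t=I_t\setminus\omega_i$. The stage ends in one of two ways.
\begin{itemize}
\item[(i)] If $|D_t|$ reaches $0$, the next stage starts, or the epidemic is extinct if $i=|B|$.
\item[(ii)] If $|D_t|$ reaches $K$, a \emph{failure} occurs, and a new attempt starts from the current bag.
\end{itemize}

We call $|D_t|$ the \emph{level}. No node of $\omega_i$ is treated during stage $i$, so $I_t=\omega_i\cup D_t$ throughout it. The level starts at $1$, rises by one at each infection, and falls by one at each cure.

This is exactly the policy of \cite[Section 4.1]{DOT}. There, the part of a stage up to its first transition belongs to a ``path-following phase,'' and the remainder, if any, is an ``excursion.'' A failure is the end of a ``long'' excursion.

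\subsection{Performance analysis --- Outline}

We first check that, during a stage, cures occur at least twice as fast as infections. We then compare upward and downward crossings of each level. The resulting inequality shows that the expected number of crossings at least halves from one level to the next. The total time is therefore bounded by a geometric series, and failures, which are crossings into the top level, are rare.

\subsection{Crossing analysis}

\begin{lemma}\label{lem:cut}
During a stage, $\cut(I_t)\leq r/2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:impedance}, $\cut(\omega_i)\leq\delta(B)\leq W+\cut(B)\leq 3r/8$. Also, $\cut(D_t)\leq\Delta(K-1)\leq r/8$. Now apply \eqref{eq:sub} to $I_t=\omega_i\cup D_t$.
\end{proof}

To keep all counts finite, fix an integer $N\geq1$ and observe the process on $[0,\tau_N]$, where $\tau_N$ is the earlier of $\tau$ and the time of the $N$th transition. Over this whole interval, and for $1\leq d<K$, let
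\begin{itemize}
\item $t_0$ be the expected time spent waiting, and $t_d$ the expected time spent at level $d$;
\item $a_1$ be the expected number of stages started, and $a_{d+1}$ the expected number of steps from level $d$ to level $d+1$;
\item $f=a_K$ be the expected number of failures, so that $f\leq N$.
\end{itemize}

Counts and times are related as follows. Between consecutive transitions, the total curing rate $\rho\in\{0,r\}$ and the total infection rate $\lambda$ are constant. Given the past, such an interval has mean length $1/(\rho+\lambda)$. It ends in a cure with probability $\rho/(\rho+\lambda)$, and in an infection with probability $\lambda/(\rho+\lambda)$. Each probability is thus the corresponding rate times the mean length. Sum over the intervals that start at level $d$, where $\rho=r$ and $\lambda\leq r/2$, or over those that start in a waiting period, where $\lambda>r/8$. Taking expectations gives
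\begin{equation}\label{eq:rates}
\E[\text{cures at level }d]=r\,t_d,\qquad
a_{d+1}\leq\frac r2\,t_d,\qquad
\E[\text{infections while waiting}]\geq\frac r8\,t_0 .
\end{equation}

\begin{lemma}\label{lem:cross}
For $1\leq d<K$, we have $a_d\geq r\,t_d+f\geq 2a_{d+1}+f$.
\end{lemma}

\begin{proof}
Regard the start of a stage as a step from level $0$ to level $1$. Within a stage, the steps $d-1\to d$ and $d\to d-1$ alternate, beginning with the former. So every stage, finished or not, has at least as many of the former as of the latter. A stage that fails ends above $d$, and hence has exactly one more. Summing over the stages and taking expectations, we get $a_d\geq\E[\text{cures at level }d]+f$. Both inequalities now follow from \eqref{eq:rates}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $r\geq4W$ and $nq<1$. Then, from any initial bag, the CURE policy satisfies
\[
\E[\tau]\leq\frac{1}{1-nq}\cdot\frac{10n}{r}.
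\]
In particular, \eqref{eq:original} holds whenever $r\geq 4W$ and $np<1$.
\end{theorem}

\begin{proof}
Every attempt after the first is triggered by a failure. An attempt has at most $n$ stages, and its waiting period has at most $n$ infections, since it has no cures. Together with \eqref{eq:rates}, this gives
\[
a_1\leq n(1+f),\qquad r\,t_0\leq 8n(1+f).
\]

By Lemma \ref{lem:cross}, $r\,t_d\leq a_d\leq 2^{1-d}a_1$ for $1\leq d<K$. Hence
\[
r\,\E[\tau_N]=r\,t_0+\sum_{d=1}^{K-1}r\,t_d\leq r\,t_0+2a_1\leq 10n(1+f).
\]

The same lemma gives $a_d+f\geq2(a_{d+1}+f)$. Since $a_K=f$, it follows that $a_1+f\geq2^Kf$, and so
\[
f\leq q\,a_1\leq nq(1+f).
\]
As $f$ is finite, $1+f\leq1/(1-nq)$. This proves the stated bound for $\E[\tau_N]$. The transition rates are bounded, so $\tau_N\uparrow\tau$ almost surely as $N\to\infty$, and monotone convergence gives the bound for $\E[\tau]$. The last assertion holds because $q\leq p/3$.
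\end{proof}

\section{Corollaries and near-optimality of the CURE policy}\label{sec:cor}

We now recover the consequences drawn in \cite[Corollary 1]{DOT}. Parts (a) and (b) show that, when all nodes are initially infected and the hypotheses of (b) hold, CURE is within a factor of $16$ of optimal.

\begin{corollary}
\leavevmode
\begin{itemize}
\item[a)] If $I_0=V$, then every policy has $\E[\tau]\geq n/r$.
\item[b)] If $n\geq3$ and $r\geq\max\{4W,\,16\Delta\log_2n\}$, then CURE has $\E[\tau]\leq16n/r$ from any initial bag.
\item[c)] If, in addition to the hypotheses of (b), $r=\Omega(n/\log n)$, then CURE has $\E[\tau]=O(\log n)$.
\item[d)] On graphs with bounded degree and $W=o(n)$, CURE achieves $\E[\tau]=o(n)$ with a budget $r=o(n)$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), extinction requires at least $n$ cures, while the expected number of cures is at most $r\,\E[\tau]$. For (b), we have $2^K\geq n^2$, so $nq\leq n/(n^2-1)\leq3/8$, and Theorem \ref{thm:main} applies. Part (c) follows from (b), and so does part (d), on taking $r=\max\{4W,\,16\Delta\log_2n\}$.
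\end{proof}

As an example, a line graph has $W=1$ and $\Delta\leq 2$. Any budget $r\geq16\log_2(2n+1)$ then makes $nq\leq1/2$, and Theorem \ref{thm:main} gives $\E[\tau]\leq20n/r$.

\section{Conclusions}\label{sec:concl}

We have derived the performance guarantee of the CURE policy from an elementary cut estimate and one counting inequality. The count requires no Markov property of the level and no independence between attempts, so history-dependent choices of the treated node need no separate discussion.

Optimality of the crusade was used only through the bound $W+\cut(B)$ on its width. By the Appendix, this bound also holds for the restriction to $B$ of one fixed optimal crusade from $V$. Theorem \ref{thm:main} therefore remains valid if every attempt uses that single order, computed in advance.

\appendix
\section*{Appendix. Proof of Lemma \ref{lem:impedance}}

Let $(\omega_0,\ldots,\omega_n)$ be a crusade from $V$ of width $W$. After repetitions are deleted, the bags $A\cap\omega_0,\ldots,A\cap\omega_n$ form a crusade from $A$. By \eqref{eq:sub}, each of them has cut at most $\cut(A)+W$. \qed

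\end{document}
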